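# Incomparability of the D-trace, Gaussian and other spectral losses for lasso graph recovery

Claude

*Autonomous unpublished manuscript*

## Summary

Zhang & Zou (2014) asked whether the irrepresentability condition for the lasso penalized D-trace estimator is always weaker than that for the graphical lasso. We show that it is not. For variables with unit variances we find the exact order of the gap: the D-trace condition holds whenever the graphical lasso irrepresentability constant is at most $1/(8d)$, where $d$ is the maximum degree, and the order $1/d$ cannot be improved. We then consider all spectral losses, meaning the smooth convex losses for the precision matrix that are affine in the covariance matrix, orthogonally invariant and additive over blocks. No such loss has a weaker condition than any other, and four variables suffice to show this. Moreover, the irrepresentability constants of finitely many distinct spectral losses can be prescribed to any accuracy, using correlation matrices arbitrarily close to the identity. Hence, for any subset of these losses, there are Gaussian models of bounded degree in which the chosen losses recover the graph from $O(\log p)$ observations. In the same models, each remaining loss misses the graph along its whole solution path with high probability, however large the sample.

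*Some key words:* D-trace loss; Graphical lasso; Graphical model selection; Irrepresentability condition; Lower bound; Precision matrix.

## 1. Introduction

Let $\Sigma^*$ be the covariance matrix of a $p$-dimensional random vector. The support of $\Theta^*=(\Sigma^*)^{-1}$ is commonly estimated by minimizing a convex loss plus a lasso penalty. As in regression (Zhao & Yu, 2006; Wainwright, 2009), success depends on an irrepresentability condition on the Hessian of the loss. For the graphical lasso, Meinshausen (2008) found an example of inconsistency and Ravikumar et al. (2011) gave a general sufficient condition. Heinävaara et al. (2016) found that this condition rarely holds in models derived from gene expression data. It is therefore natural to look for a loss with a weaker condition.

Zhang & Zou (2014) formulated a general framework of losses and proposed the D-trace loss, which is also the Gaussian score matching loss (Hyvärinen, 2005; Lin et al., 2016). Its condition was weaker than that of the graphical lasso in all their examples, and in their §6 they left open whether this is always so. Lin et al. (2016) added further evidence: in Meinshausen's example, the necessary condition for the D-trace loss allows a correlation parameter up to about 0·41, against 0·23 for the graphical lasso. Arenaza et al. (2026) compared a sufficient condition for a spike-and-slab estimator with the graphical lasso condition on four graphs, and found that neither implies the other. We know of no earlier answer to Zhang and Zou's question, nor of a corresponding result for a class of losses.

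In §3 we answer the question with an explicit counterexample. In §4 we ask how far Zhang and Zou's recovery theorem can be improved. Theorem 1 shows that, for unit variances, their condition can be replaced by the graphical lasso condition strengthened by a factor of order $d$, and by no factor of smaller order. Theorem 2 shows that no other spectral loss has a uniformly weaker condition. Theorem 3 shows that, when the dimension is unrestricted, the irrepresentability constants of different spectral losses can be set independently of one another. Theorem 4 turns these statements into success and failure of the estimators themselves. All proofs are in the Appendix.

## 2. Methodology

### 2·1. *Spectral losses*

We write $\|X\|_\infty$, $\|X\|_1$ and $\|X\|_{1,\rm off}$ for the maximum, the sum and the off-diagonal sum of the $|X_{ij}|$. The largest absolute row sum is $\|X\|_{1,\infty}$, the Frobenius and operator norms are $\|X\|_{\rm F}$ and $\|X\|$, and $\langle X,Y\rangle={\rm tr}(XY^{\rm T})$. Block-diagonal matrices are written ${\rm diag}(X,Y)$, and $e_i$ is the $i$th coordinate vector.

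Let $L(\Theta,\Sigma)$ be defined in every dimension, for positive-definite $\Theta$ and positive-semidefinite $\Sigma$. We call $L$ a spectral loss if it meets four conditions.

*Condition* 1. The map $\Theta\mapsto L(\Theta,\Sigma)$ is smooth and convex.

*Condition* 2. For positive-definite $\Sigma$, this map has $\Sigma^{-1}$ as its only minimizer.

*Condition* 3. The map $\Sigma\mapsto L(\Theta,\Sigma)$ is affine.

*Condition* 4. We have $L(U\Theta U^{\rm T},U\Sigma U^{\rm T})=L(\Theta,\Sigma)$ for orthogonal $U$, and
$$L\{{\rm diag}(\Theta_1,\Theta_2),{\rm diag}(\Sigma_1,\Sigma_2)\}=L(\Theta_1,\Sigma_1)+L(\Theta_2,\Sigma_2).$$

The first two conditions are those of Zhang & Zou (2014). The third makes the empirical loss an average over observations. It excludes $\|\Theta-\Sigma^{-1}\|_{\rm F}^2$, in line with their requirement that the loss should not be built from $\Sigma^{-1}$. We identify $L$ with $c_1L+c_2{\rm tr}(\Sigma)+c_3p$ for $c_1>0$, since the two have the same solution path.

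LEMMA 1. *Every spectral loss has the form $L(\Theta,\Sigma)={\rm tr}\{f(\Theta)\Sigma-g(\Theta)\}$, where $f$ is real analytic on $(0,\infty)$ and $f'(t)=tg'(t)>0$.*

Up to a term free of $\Theta$, these losses are Bregman matrix divergences of the kind studied by Zwiernik (2023). We normalize by $f'(1)=1$. The Gaussian and D-trace losses are
$$L_{\rm G}=\langle\Theta,\Sigma\rangle-\log\det\Theta,\qquad L_{\rm D}=\tfrac12\langle\Theta^2,\Sigma\rangle-{\rm tr}(\Theta).$$
Further examples are given by $f(t)=t^a/a$ with $1<a<2$, and by positive combinations of spectral losses. Given observations $x_1,\dots,x_n$ with mean zero and $\hat\Sigma=n^{-1}\sum_i x_ix_i^{\rm T}$, the estimator is
$$\hat\Theta\in\mathop{\arg\min}_{\Theta\succ0}\ L(\Theta,\hat\Sigma)+\lambda\|\Theta\|_{1,\rm off}.\tag{1}$$

### 2·2. *The irrepresentability constants*

Let $Df(\Theta)$ be the derivative of the matrix function $f$. In an eigenbasis of $\Theta$, with eigenvalues $t_i$, it multiplies entry $(i,j)$ by the divided difference $f[t_i,t_j]$ (Bhatia, 1997, §V.3). By Lemma 1,
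$$\nabla L(\Theta,\Sigma)=Df(\Theta)(\Sigma-\Theta^{-1}).\tag{2}$$
The Hessian at $(\Theta^*,\Sigma^*)$ is therefore represented by
$$\Gamma=(\Sigma^*\otimes\Sigma^*)\int_0^1f'\{t\,\Theta^*\otimes I+(1-t)\,I\otimes\Theta^*\}\,{\rm d}t.\tag{3}$$
We regard $\Gamma$ as an operator on all $p\times p$ matrices. It is positive definite, commutes with transposition and depends continuously on $\Theta^*$. For $L_{\rm G}$ it maps $X$ to $\Sigma^*X\Sigma^*$, and for $L_{\rm D}$ it maps $X$ to $(\Sigma^*X+X\Sigma^*)/2$.

Let $S$ be the support of $\Theta^*$. The degree $d$ is the largest number of nonzero entries in a row of $\Theta^*$, including the diagonal entry. Let $Z$ be the sign matrix of $\Theta^*$ with its diagonal set to zero. Define
$$\gamma_L=\|\Gamma_{S^{\rm c}S}\Gamma_{SS}^{-1}\|_{1,\infty},\qquad \nu_L=\|\Gamma_{S^{\rm c}S}\Gamma_{SS}^{-1}Z_S\|_\infty,$$
both being zero if $S^{\rm c}$ is empty. Conditions (26) and (27) of Zhang & Zou (2014) are $\gamma_{\rm D}<1$ and $\gamma_{\rm G}<1$, and their question is whether the second implies the first.

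Clearly $\nu_L\leqslant\gamma_L$. The inequality $\gamma_L>1$ only says that a sufficient condition fails, whereas $\nu_L>1$ obstructs recovery, as Theorem 4 will show. We therefore prove all our lower bounds for $\nu_L$. If $\Theta^*$ is block diagonal, $\Gamma$ acts separately on each diagonal and off-diagonal block, so $\gamma_L$ and $\nu_L$ are the maxima of their values on the diagonal blocks.

## 3. An explicit counterexample

Consider $m$ independent causes, their common effect, and one consequence of that effect. With $\xi_1,\dots,\xi_m,\epsilon_1,\epsilon_2$ independent standard normal variables, $0<a<1$ and $0<b<m^{-1/2}$, put
$$\xi_y=b\sum_{j=1}^m\xi_j+(1-mb^2)^{1/2}\epsilon_1,\qquad \xi_w=a\xi_y+(1-a^2)^{1/2}\epsilon_2.\tag{4}$$
All variances equal one. The graph consists of the two cliques $\{1,\dots,m,y\}$ and $\{y,w\}$.

PROPOSITION 1. *In model* (4),
$$\gamma_{\rm G}=a+b+ab,\qquad \nu_{\rm D}=\left|\frac{ab(m-1)}4-\frac{a+b}2\right|.$$
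*In contrast, every model with $p\leqslant3$ has $\nu_{\rm D}\leqslant\nu_{\rm G}$.*

For $a=3/4$, $b=1/10$ and $m=81$ we obtain
$$\gamma_{\rm G}=37/40<1<43/40=\nu_{\rm D}\leqslant\gamma_{\rm D},$$
so the answer to the question is no. If $a$ is fixed and $b=m^{-1/2}/2$, then $\gamma_{\rm G}\to a$ and $\nu_{\rm D}\to\infty$ as $m\to\infty$. Thus no constant margin in the graphical lasso condition restores the implication.

## 4. Theoretical results

### 4·1. *The gap between the D-trace and Gaussian conditions*

A margin that depends on the degree does restore the implication when the variances are one.

THEOREM 1. (a) *If $\Sigma^*$ has unit diagonal and $\gamma_{\rm G}\leqslant1/(8d)$, then $\gamma_{\rm D}\leqslant6d\,\gamma_{\rm G}\leqslant3/4$.*

(b) *For every integer $d\geqslant5$ and every $0<\beta\leqslant1/2$, there is a $\Sigma^*$ with unit diagonal, degree at most $d$ and eigenvalues in $[1/16,4]$ such that $\gamma_{\rm G}\leqslant\beta$ and $\nu_{\rm D}>d\beta/240$.*

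(c) *For every $\varepsilon>0$, there is a $4\times4$ matrix $\Sigma^*$ with unit diagonal such that $\gamma_{\rm D}<\varepsilon$ and $\nu_{\rm G}>1/\varepsilon$.*

Let $c(d)$ be the supremum of those $c$ for which $\gamma_{\rm G}\leqslant c$ implies $\gamma_{\rm D}<1$ over all correlation matrices of degree at most $d$. Parts (a) and (b) give
$$\frac1{8d}\leqslant c(d)\leqslant\frac{240}d\qquad(d\geqslant480).$$
Part (a) involves neither the dimension nor the eigenvalues of $\Sigma^*$, while (b) holds for well-conditioned matrices. Part (c) shows that (a) has no counterpart with the two losses exchanged, which gives a precise sense in which the D-trace condition is the milder one.

### 4·2. *Other spectral losses*

One might hope that a third loss succeeds whenever the D-trace loss does, or whenever the Gaussian loss does. Among spectral losses this is impossible.

THEOREM 2. *For any two distinct spectral losses $L_1$ and $L_2$, there is a $4\times4$ precision matrix, with exactly one missing edge, for which $\gamma_{L_1}<1<\nu_{L_2}$.*

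In particular, a spectral loss is determined by the set of four-variable models that satisfy its irrepresentability condition. The variances in Theorem 2 are unrestricted, and by Proposition 1 four cannot be replaced by three. For $L_1=L_{\rm G}$ and $L_2=L_{\rm D}$ one can take
$$\Theta^*=\begin{pmatrix}1&0&\delta&\delta\\0&100&-90&\delta\\ \delta&-90&86&-12\\ \delta&\delta&-12&29\end{pmatrix},\tag{5}$$
for which $\gamma_{\rm G}\to9/10$ and $\nu_{\rm D}\to21/20$ as $\delta\downarrow0$.

If the dimension may grow, much more is true, and neither unequal variances nor poor conditioning is needed.

THEOREM 3. *Let $L_1,\dots,L_k$ be distinct spectral losses, let $\tau_1,\dots,\tau_k\geqslant0$ and let $0<\varepsilon<1$. In some dimension there is a $\Sigma^*$ with unit diagonal and $\|\Sigma^*-I\|<\varepsilon$ such that*
$$\tau_j-\varepsilon<\nu_{L_j}\leqslant\gamma_{L_j}<\tau_j+\varepsilon\qquad(j=1,\dots,k).$$

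### 4·3. *Consequences for graph recovery*

Given a $q\times q$ precision matrix $\Theta_0$ and $0<\delta<1$, put
$$\Sigma_1={\rm diag}\left\{\Theta_0^{-1},\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}\right\},\qquad\Sigma^*=I_m\otimes\Sigma_1,\qquad p=m(q+2).\tag{6}$$
The role of the weakly correlated pair is to rule out large values of $\lambda$.

THEOREM 4. *Fix $\Theta_0$ and finitely many spectral losses. For each sufficiently small $\delta>0$ there is a $c>0$, not depending on $m$ or $n$, such that the following hold for each of these losses $L$ and $n$ independent observations from $N(0,\Sigma^*)$, with $\Sigma^*$ as in* (6).

(a) *If $\nu_L(\Theta_0)<1$, there is a $\lambda>0$, not depending on $m$ or $n$, such that with probability at least $1-2p^2\exp(-cn)$ problem* (1) *has a unique solution, with the same support and signs as $\Theta^*$.*

(b) *If $\nu_L(\Theta_0)>1$ and $n\geqslant q+2$, the probability that* (1) *has a solution with support $S$ for some $\lambda\geqslant0$ is at most $\exp(-cp)$.*

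Taking $\Theta_0$ from Theorem 3 with every $\tau_j\in\{0,2\}$ gives the following.

COROLLARY 1. *Take finitely many distinct spectral losses, any subset of them, and $0<\varepsilon<1$. There are constants $c,C>0$ and Gaussian models with $p\to\infty$, unit variances, bounded degree, $\|\Sigma^*-I\|<\varepsilon$ and nonzero entries of $\Theta^*$ bounded away from zero, such that whenever $n\geqslant C\log p$:*

(a) *each loss in the subset, suitably tuned, recovers the graph with probability at least $1-1/p$;*

(b) *for each remaining loss, the probability that the solution path contains the true graph is at most $\exp(-cp)$.*

For example, $L_{\rm G}+L_{\rm D}$ can fail where both summands succeed, and can succeed where both fail.

## 5. Discussion

Zhang & Zou (2014) cautioned that their results did not establish the superiority of either loss. Theorem 2 shows that, for exact graph recovery, no spectral loss is uniformly superior to any other. A preference between two of them has to rest on a restricted class of models, or on other grounds such as computation.

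Our results concern the lasso penalty without thresholding or reweighting, and they do not compare estimation errors. Apart from (4), the examples contain edges that are weak, though fixed as $n$ and $p$ grow, so the constant $C$ in Corollary 1 may be large. We have not optimized the constants in Theorem 1. Pseudolikelihood losses violate Condition 4, and we do not know whether some loss satisfying only Conditions 1–3 has a strictly weaker irrepresentability condition than the graphical lasso.

## Appendix: technical proofs

We drop the asterisks where no confusion can arise. We repeatedly use the fact that $\Gamma_{S^{\rm c}S}\Gamma_{SS}^{-1}$ is the linear map taking $(\Gamma X)_S$ to $(\Gamma X)_{S^{\rm c}}$, as $X$ ranges over the matrices supported on $S$.

### *Proof of Lemma 1*

In dimension one, Condition 3 gives $L(t,\sigma)=f(t)\sigma-g(t)$. Suppose that $\Theta$ is diagonal. Averaging over conjugations by diagonal sign matrices shows that $L(\Theta,\Sigma)$ depends only on the diagonal of $\Sigma$. Additivity then gives the stated form, and invariance extends it to every $\Theta$.

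Condition 2 gives $g'(t)=f'(t)/t$, so $\partial L/\partial t=f'(t)(\sigma-1/t)$. If $\sigma>1/t$, then $t$ lies to the right of the unique minimizer of a convex function, and hence $f'(t)>0$. Finally, $x^{\rm T}f(\Theta)x=\lim_{c\to\infty}c^{-1}L(\Theta,cxx^{\rm T})$ is convex in $\Theta$ for every $x$, so $f$ is matrix convex of every order. A function that is matrix convex of every order on an open interval is real analytic there (Bendat & Sherman, 1955). □

### *Proof of Proposition 1*

The set $S^{\rm c}$ consists of the pairs $(w,j)$ and $(j,w)$ with $j\leqslant m$. The signs are $Z_{jy}=Z_{yw}=-1$ and $Z_{jl}=1$ for distinct $j,l\leqslant m$.

Put $r=e_w-ae_y$ and $s=e_j-be_y$. Then $\Sigma r$ is supported on $\{w\}$ and $\Sigma s$ on $\{1,\dots,m\}$. If $X$ is supported on $S$ and $V=\Sigma X\Sigma$, it follows that $r^{\rm T}Vs=0$, that is,
$$V_{wj}=aV_{yj}+bV_{wy}-abV_{yy}.$$
Thus $\gamma_{\rm G}=a+b+ab$ and $\nu_{\rm G}=a+b$.

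For the D-trace loss, let $K_1=\{1,\dots,m,y\}$ and $K_2=\{y,w\}$. Let $X^{(i)}$ be the symmetric matrix supported on $K_i\times K_i$ for which $\Gamma X^{(i)}$ agrees with $Z$ on $K_i\times K_i$. Put $W^{(i)}=\Sigma X^{(i)}/2$, so that $\Gamma X^{(i)}=W^{(i)}+W^{(i){\rm T}}$. The diagonal of $W^{(i)}$ vanishes, and so do its columns outside $K_i$. Each row outside $K_i$ is a multiple of row $y$, with factor $a$ for $i=1$ and $b$ for $i=2$. Hence $\Gamma X^{(i)}$ vanishes on the other clique. It follows that $\Gamma(X^{(1)}+X^{(2)})$ agrees with $Z$ on $S$, and its $(w,j)$ entry is
$$aW^{(1)}_{yj}+bW^{(2)}_{yw}.\tag{A1}$$

Restrict all matrices to $K_1$, and write $C$ and $W$ for the restrictions of $\Sigma$ and $W^{(1)}$. Then $CW+WC=CZ$. The plane with basis $e_y$, $m^{-1/2}\sum_je_j$ is invariant under the symmetric matrices $C$ and $Z$, and hence under $W$. On this plane, since $W+W^{\rm T}=Z$,
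$$C=\begin{pmatrix}1&bm^{1/2}\\bm^{1/2}&1\end{pmatrix},\quad Z=\begin{pmatrix}0&-m^{1/2}\\-m^{1/2}&m-1\end{pmatrix},\quad W=\begin{pmatrix}0&\omega\\-m^{1/2}-\omega&(m-1)/2\end{pmatrix}$$
for some $\omega$. The $(1,2)$ entry of $CW+WC=CZ$ gives $2\omega=-m^{1/2}+bm^{1/2}(m-1)/2$. Therefore $W^{(1)}_{yj}=m^{-1/2}\omega=-1/2+b(m-1)/4$. The same calculation on $K_2$ gives $W^{(2)}_{yw}=-1/2$, and (A1) yields $\nu_{\rm D}$.

If $p\leqslant3$, the graph is either a disjoint union of cliques, in which case $\nu_{\rm D}=0$, or a path with vertices $1,y,w$. For the path, change the signs of the variables so that $a=\Sigma_{wy}/\Sigma_{yy}$ and $b=\Sigma_{1y}/\Sigma_{yy}$ are positive. The derivations of $\nu_{\rm G}=a+b$ and (A1) are unchanged. The equation $CW+WC=CZ$ now gives $W^{(1)}_{y1}=-\Sigma_{yy}/(\Sigma_{yy}+\Sigma_{11})$ and $W^{(2)}_{yw}=-\Sigma_{yy}/(\Sigma_{yy}+\Sigma_{ww})$, so $\nu_{\rm D}<a+b$. □

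### *Proof of Theorem 1*(a)

The plan is to show that $\Sigma$ is a small multiplicative perturbation of a block-diagonal matrix, and then to work in a norm adapted to the blocks.

Write $\gamma=\gamma_{\rm G}$ and $S_k=\{i:(i,k)\in S\}$. If $x$ is supported on $S_k$, then $xe_k^{\rm T}$ is supported on $S$. Since $\Sigma$ has unit diagonal, $\Sigma xe_k^{\rm T}\Sigma$ has $k$th column $\Sigma x$ and no entry exceeding $\|\Sigma x\|_\infty$ in absolute value. Hence
$$|(\Sigma x)_j|\leqslant\gamma\|\Sigma x\|_\infty\qquad(j\notin S_k).\tag{A2}$$

Partition the vertices into classes, placing $i$ and $j$ together if $S_i=S_j$. The set $S$ is a union of products of classes. For a class $a$, write $S_a$ for the common neighbourhood, and let
$$a^+=\{j:S_j\supsetneq S_a\},\qquad\bar a=a\cup a^+=\bigcap_{k\in S_a}S_k.$$
In particular, $|\bar a|\leqslant d$. Call a set $A$ of vertices upper if $i\in A$ and $S_j\supseteq S_i$ imply $j\in A$. The sets $S_k$ and $a^+$ are upper.

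LEMMA A1. *We have $\Sigma N=M\Lambda$, where $\Lambda$ is positive definite and block diagonal over the classes, $N$ is invertible, and*
$$\|M-I\|_\infty\leqslant1/(8d),\qquad\|N-I\|_\infty\leqslant1/(7d).$$
*Left multiplication by $N$, $N^{-1}$ or $\Lambda$, and right multiplication by their transposes, preserve the matrices supported on $S$.*

*Proof.* For each class $a$ set
$$N_{aa}=I,\qquad N_{a^+a}=-\Sigma_{a^+a^+}^{-1}\Sigma_{a^+a},\qquad\Lambda_{aa}=\Sigma_{aa}+\Sigma_{aa^+}N_{a^+a},$$
and let all other entries of $N$ and $\Lambda$ vanish. The blocks of $\Lambda$ are Schur complements, so they are positive definite. The matrix $N$ is unit triangular when the classes are ordered by $|S_a|$. For every upper set $A$, both $N$ and $\Lambda$ map the space of vectors supported on $A$ into itself, and hence so do their inverses. Taking $A=S_k$ and using the symmetry of $S$ proves the last assertion.

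Put $M=\Sigma N\Lambda^{-1}$. For $i\in a$, column $i$ of $M$ agrees with $e_i$ on $\bar a$ and equals $\Sigma x$ for some $x$ supported on $\bar a$. Any $j\notin\bar a$ lies outside some $S_k\supseteq\bar a$, so (A2) applies to it. Since $\gamma<1$, the largest absolute entry of the column is attained on $\bar a$ and equals one. Thus $\|M-I\|_\infty\leqslant\gamma$.

For the upper set $A=a^+$ we have $M_{\cdot A}=\Sigma_{\cdot A}(N\Lambda^{-1})_{AA}$, where the last factor is invertible. Therefore
$$-(N_{Aa})^{\rm T}=\Sigma_{aA}\Sigma_{AA}^{-1}=M_{aA}M_{AA}^{-1}.$$
The entries of $M_{aA}$ are at most $\gamma$ in absolute value. By the Neumann series, the absolute column sums of $M_{AA}^{-1}$ are at most $(1-d\gamma)^{-1}$. Hence $\|N-I\|_\infty\leqslant\gamma/(1-d\gamma)\leqslant1/(7d)$. □

With $a$ and $b$ ranging over the classes, define
$$\|Y\|_*=\max_{a,b}\ (|a||b|)^{-1/2}\|Y_{ab}\|_{\rm F}.$$
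This norm is invariant under transposition, and $\|Y\|_*\leqslant\|Y\|_\infty\leqslant d\|Y\|_*$. If $Y$ is supported on $S$ and $B$ is any matrix, summing over the classes $c\subseteq S_b$ gives
$$\|(BY)_{ab}\|_{\rm F}\leqslant\sum_{c\subseteq S_b}\|B_{ac}\|_{\rm F}\|Y_{cb}\|_{\rm F}\leqslant(|a||b|)^{1/2}\|B\|_\infty\|Y\|_*\sum_{c\subseteq S_b}|c|.$$
Consequently,
$$\max(\|BY\|_*,\|YB\|_*)\leqslant d\|B\|_\infty\|Y\|_*.\tag{A3}$$

Now let $X$ be any matrix supported on $S$. Put $\tilde X=N^{-1}X(N^{-1})^{\rm T}$, $P=\Lambda\tilde X$ and $Q=\tilde X\Lambda$. By Lemma A1 these are supported on $S$, and
$$\Sigma X=MPN^{\rm T},\qquad X\Sigma=NQM^{\rm T}.$$
For all classes $a$ and $b$,
$$\langle P_{ab},Q_{ab}\rangle=\|\Lambda_{aa}^{1/2}\tilde X_{ab}\Lambda_{bb}^{1/2}\|_{\rm F}^2\geqslant0.$$
Hence $\|P\|_*$ and $\|Q\|_*$ are both at most $r=\|P+Q\|_*$.

By (A3), $\|PN^{\rm T}-P\|_*\leqslant r/7$. As $PN^{\rm T}$ is supported on $S$, a second application gives $\|(M-I)PN^{\rm T}\|_*\leqslant(1/8)(8r/7)=r/7$. Thus $\|\Sigma X-P\|_*\leqslant2r/7$, and in the same way $\|X\Sigma-Q\|_*\leqslant2r/7$. Deleting the blocks outside $S$ leaves $P+Q$ unchanged and does not increase $\|\cdot\|_*$, so
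$$\|(\Sigma X+X\Sigma)_S\|_\infty\geqslant r-4r/7=3r/7.$$
On the other hand, applying (A2) to the columns of $X$ and of $X^{\rm T}$ gives
$$\|(\Sigma X+X\Sigma)_{S^{\rm c}}\|_\infty\leqslant\gamma(\|\Sigma X\|_\infty+\|X\Sigma\|_\infty)\leqslant2\gamma d\,(9r/7).$$
The last two displays show that $\gamma_{\rm D}\leqslant6d\gamma$. □

### *Proof of Theorem 1*(b) *and* (c)

We first record a device that is also used for Theorems 2 and 3.

LEMMA A2. *Let $\Sigma_0$ be positive definite, and let $S$ be a symmetric set containing the support of $\Sigma_0^{-1}$. Prescribe signs symmetrically on the remaining entries of $S$. There are precision matrices with support exactly $S$ and these signs that converge to $\Sigma_0^{-1}$. Their inverses can be given unit diagonal if $\Sigma_0$ has unit diagonal. For every spectral loss, their matrices $\Gamma_{S^{\rm c}S}\Gamma_{SS}^{-1}$ converge to the matrix computed from $\Sigma_0$ and $S$.*

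*Proof.* Add $\delta$ times the prescribed signs to $\Sigma_0^{-1}$ and let $\delta\downarrow0$. Unit variances are restored by a positive diagonal rescaling that tends to the identity. The last assertion follows from the continuity of (3). □

The main special case is $\Sigma_0={\rm diag}(1,C)$, with the first vertex labelled $0$ and $C$ indexed by a disjoint union $A\cup B$. Let the only missing edges be those between $0$ and $B$, and give the edges between $0$ and $A$ the signs $z$. By (3), $\Gamma$ acts on the off-diagonal part of column $0$, and likewise of row $0$, as the matrix $h_L(C)$, where
$$h_L(\sigma)=\sigma f[1,1/\sigma].$$
The matrices from Lemma A2 therefore satisfy
$$\gamma_L\to\|R_L\|_{1,\infty},\qquad\nu_L\to\|R_Lz\|_\infty,\qquad R_L=h_L(C)_{BA}\{h_L(C)_{AA}\}^{-1}.\tag{A4}$$
Here $h_{\rm G}(\sigma)=\sigma$ and $h_{\rm D}(\sigma)=(1+\sigma)/2$. For these two losses, (A4) parallels the comparison of the lasso with the elastic net in Jia & Yu (2010).

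For part (c), take $|A|=2$ and $|B|=1$. Let $C$ have unit diagonal, correlation $1-t^2$ within $A$, and $C_{BA}=(t/2,-t/2)$. For $0<t<1$ it is positive definite, because the Schur complement of $C_{AA}$ is $1/2$. We have $R_{\rm G}=(1,-1)/(2t)$ and $R_{\rm D}=t(1,-1)/(2+2t^2)$. Taking $z=(1,-1)^{\rm T}$ and $t$ small proves (c).

For part (b), let $m=\lfloor(d-3)/2\rfloor$ and $u=m^{-1/2}(0,1,\dots,1)^{\rm T}\in\mathbb R^{m+1}$. On two disjoint index sets $A$ and $B$ of size $m+1$, define
$$C_A=I+\tfrac34(e_1u^{\rm T}+ue_1^{\rm T}),\qquad C_B=I+\tfrac14(e_1u^{\rm T}+ue_1^{\rm T}).$$
The vectors $v_\pm=2^{-1/2}(e_1\pm u)$ are eigenvectors of both, with eigenvalues $x_\pm=1\pm3/4$ and $y_\pm=1\pm1/4$ respectively. For $0<\beta'<\beta$, let
$$\Sigma_0=T\,{\rm diag}(1-\beta'^2,C_A,C_B)\,T^{\rm T}$$
be indexed by $\{0\}\cup A\cup B$, where $T$ adds $\beta'$ times the first coordinate of $A$ to coordinate $0$. This is a correlation matrix of dimension $2m+3\leqslant d$. Its eigenvalues lie in $(1/16,4)$, since the singular values of $T$ lie in $(1/2,3/2)$. Let the only missing edges be those between $0$ and $B$.

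As $\Sigma_0$ is block diagonal over $\{0\}\cup A$ and $B$, it suffices by symmetry to consider $X$ supported on $A\times B$. Identify $X$ with this block, and let $V$ be the $A\times B$ block of $\Gamma X$. For $L_{\rm G}$, the $\{0\}\times B$ block of $\Gamma X$ is $\beta'e_1^{\rm T}V$. The limit of $\gamma_{\rm G}$ in Lemma A2 is therefore $\beta'$.

For $L_{\rm D}$ we have $V=(C_AX+XC_B)/2$. The first entry of the $\{0\}\times B$ block of $\Gamma X$ is
$$\tfrac12\beta'e_1^{\rm T}C_AXe_1=\beta'\langle Y,V\rangle,\qquad Y=\frac12\sum_{s,t\in\{+,-\}}\frac{x_s}{x_s+y_t}\,v_sv_t^{\rm T}.$$
For $(s,t)=(+,+),(+,-),(-,+),(-,-)$ the ratios are $7/12$, $7/10$, $1/6$ and $1/4$. Hence $Y_{11}=17/40$ and
$$Y_{ij}=\frac1{4m}\left(\frac7{12}-\frac7{10}-\frac16+\frac14\right)=-\frac1{120m}\qquad(i,j\geqslant2).$$
Since $d\leqslant2m+4$, we get $\|Y\|_1\geqslant m/120+17/40>d/240$. Give the edges in $A\times B$ the signs of the entries of $Y$, choosing arbitrarily at any zeros. The limit of $\nu_{\rm D}$ is then at least $\beta'\|Y\|_1$. Taking $\beta'$ close to $\beta$ proves (b). □

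### *Proof of Theorem 2*

By Lemma 1, $h_L$ is positive and real analytic, with $h_L(1)=1$. For $\sigma\geqslant2$ we have $h_L(\sigma)\geqslant\sigma\{f(1)-f(1/2)\}$, so $h_L(\sigma)\to\infty$ as $\sigma\to\infty$. Moreover, $h_L$ determines $f-f(1)$ and hence the loss. Write $h_j=h_{L_j}$ and $R_j=R_{L_j}$. We can thus choose $\sigma$ such that the numbers $r_j=1/h_j(\sigma)$ $(j=1,2)$ differ.

For small $\varepsilon>0$, put $P=1/2+\varepsilon^{3/2}$ and $Q=\varepsilon^2$. Let $w_1,w_2,w_3$ be an orthonormal basis of $\mathbb R^3$ whose first coordinates are $P^{1/2}$, $Q^{1/2}$ and $(1-P-Q)^{1/2}$. We apply (A4) with $B=\{1\}$, $A=\{2,3\}$ and
$$C=w_1w_1^{\rm T}+\sigma w_2w_2^{\rm T}+\kappa w_3w_3^{\rm T}.$$
Block inversion gives $R_j=-K_{1A}/K_{11}$, where $K=h_j(C)^{-1}$. As $\kappa\to\infty$, the matrix $K$ tends to $w_1w_1^{\rm T}+r_jw_2w_2^{\rm T}$, so
$$R_j^{\rm T}\to-\frac{x+r_jy}{P+r_jQ},\qquad x=P^{1/2}(w_1)_A,\quad y=Q^{1/2}(w_2)_A.$$
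Orthonormality gives $\|x\|^2=P(1-P)$, $\|y\|^2=Q(1-Q)$ and $x^{\rm T}y=-PQ$.

Rotating the last two coordinates of the basis, we may assume that $x+r_1y=(\ell,0)^{\rm T}$ with $\ell>0$. Then $\ell=1/2+O(\varepsilon^2)$. The first coordinate of $y$ is $y^{\rm T}(x+r_1y)/\ell=O(\varepsilon^2)$, so its second coordinate has absolute value $\varepsilon+O(\varepsilon^3)$. Therefore
$$\lim_{\kappa\to\infty}\|R_j\|_1=\frac{1/2+|r_j-r_1|\varepsilon+O(\varepsilon^2)}{1/2+\varepsilon^{3/2}+O(\varepsilon^2)}.$$
For small $\varepsilon$, this is less than one if $j=1$ and greater than one if $j=2$. Fix such an $\varepsilon$ and then a large $\kappa$, and let $z$ be the sign vector of $R_2$. The theorem follows from (A4). □

In example (5), $C_{AA}$ has rows $(29,12)$ and $(12,5)$, and $C_{BA}=(9/10)(29,12)$. Thus $R_{\rm G}=(9/10,0)$ and $R_{\rm D}=(3/4,3/10)$, which gives the stated limits.

### *Proof of Theorem 3*

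The functions $h_1,\dots,h_k$ are analytic, distinct and nonconstant. Hence there is a $\sigma\in(1,1+\varepsilon)$ for which the numbers $\eta_j=h_j(\sigma)-1>-1$ are distinct and nonzero. Choose distinct $c_1,\dots,c_k\in(0,1)$, let $s_r=(1-c_r^2)^{1/2}$, and put
$$b_{jr}=\frac{c_rs_r}{\eta_j^{-1}+c_r^2}\qquad(j,r=1,\dots,k).$$
This is a Cauchy matrix with rescaled columns, so it is invertible. Let $\zeta\in\mathbb R^k$ solve $\sum_rb_{jr}\zeta_r=\tau_j$ for all $j$.

For a large integer $m$, define two matrices with $k$ columns. The matrix $U$ has $m$ rows equal to $(mk)^{-1/2}(1,\dots,1)$, followed by $k-1$ orthonormal rows orthogonal to $(1,\dots,1)$. The matrix $V$ has first row $v^{\rm T}=(k/m)^{1/2}\zeta^{\rm T}$, followed by $m^2$ stacked copies of $m^{-1}(I-vv^{\rm T})^{1/2}$. Then $U^{\rm T}U=V^{\rm T}V=I$.

Let $A$ and $B$ index the rows of $U$ and $V$. Let $w_r$ be the vector equal to $c_rUe_r$ on $A$ and to $s_rVe_r$ on $B$. These vectors are orthonormal, so
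$$C=I+(\sigma-1)\sum_rw_rw_r^{\rm T}\quad\text{satisfies}\quad h_j(C)=I+\eta_j\sum_rw_rw_r^{\rm T}.$$
Substitution in (A4) gives
$$R_j=V\,{\rm diag}(b_{j1},\dots,b_{jk})\,U^{\rm T}.$$
The first row of $R_j$ has $m$ entries equal to $\tau_j/m$ and $k-1$ entries that are $O(m^{-1/2})$. Every other row has $m+k-1$ entries and Euclidean norm $O(m^{-1})$, so its absolute sum is $O(m^{-1/2})$. With $z=(1,\dots,1)^{\rm T}$, both $\|R_j\|_{1,\infty}$ and $\|R_jz\|_\infty$ therefore tend to $\tau_j$ as $m\to\infty$.

It remains to make the variances equal to one. Let $J$ be the $2\times2$ matrix with all entries $1/2$, and let $D$ be diagonal with $D_{ii}=2-C_{ii}$. Duplicate every index of $A$ and $B$, and put
$$\tilde C=C\otimes J+D\otimes(I-J).$$
This matrix has unit diagonal, and $\|\tilde C-I\|\leqslant\sigma-1<\varepsilon$. Since $h_j(\tilde C)=h_j(C)\otimes J+h_j(D)\otimes(I-J)$ and $h_j(D)_{BA}=0$, replacing $C$ by $\tilde C$ replaces $R_j$ by $R_j\otimes J$. This changes neither the row sums nor the absolute row sums. Fix a large $m$, and apply Lemma A2 and (A4) to ${\rm diag}(1,\tilde C)$. □

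### *Proof of Theorem 4*

Part (a) uses the primal-dual witness method, and part (b) adapts the one-sided argument for necessity; for both see Wainwright (2009).

A positive-definite $\Theta$ solves (1) if and only if $\nabla L(\Theta,\hat\Sigma)=-\lambda\hat Z$ for a subgradient $\hat Z$ of $\|\cdot\|_{1,\rm off}$ at $\Theta$. In that case convexity shows that the objective at any $\Theta'$ exceeds the minimum by at least $\lambda(\|\Theta'\|_{1,\rm off}-\langle\hat Z,\Theta'\rangle)$. Thus, for $\lambda>0$,
$$\text{every solution vanishes at the off-diagonal entries where }|\hat Z_{ij}|<1.\tag{A5}$$

(a) First let $m=1$. The pair in (6) forms a clique, so $\nu_L(\Sigma_1^{-1})=\nu_L(\Theta_0)<1$. Consider the equation $\{\nabla L(\Theta,\Sigma')\}_S=-\lambda Z_S$ for symmetric $\Theta$ supported on $S$. By the implicit function theorem it has a smooth solution $\Theta(\lambda,\Sigma')$ near $(\lambda,\Sigma')=(0,\Sigma_1)$, with $\Theta(0,\Sigma_1)=\Sigma_1^{-1}$ and
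$$[\nabla L\{\Theta(\lambda,\Sigma_1),\Sigma_1\}]_{S^{\rm c}}=-\lambda\Gamma_{S^{\rm c}S}\Gamma_{SS}^{-1}Z_S+O(\lambda^2).$$
Fix a small $\lambda>0$ and then a small $\eta>0$. Whenever $\|\Sigma'-\Sigma_1\|_\infty\leqslant\eta$, the matrix $\Theta(\lambda,\Sigma')$ has the correct signs and lies in a fixed compact set of positive-definite matrices. At this matrix the Hessian is positive definite, and the gradient is less than $\lambda$ in absolute value on $S^{\rm c}$.

For general $m$, suppose that $\|\hat\Sigma-\Sigma^*\|_\infty\leqslant\eta$. Let $\Theta$ be block diagonal with blocks $\Theta(\lambda,\hat\Sigma^{(l)})$, where $\hat\Sigma^{(1)},\dots,\hat\Sigma^{(m)}$ are the diagonal blocks of $\hat\Sigma$. By (2), each off-diagonal block of $\nabla L(\Theta,\hat\Sigma)$ has Frobenius norm at most $(q+2)\eta\sup f'$, the supremum being over a fixed compact interval. After decreasing $\eta$, this is less than $\lambda$. Hence $\Theta$ solves (1).

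By (A5), every solution is supported on $S$. The objective then separates over the blocks, and each block problem has a unique solution because its Hessian at $\Theta(\lambda,\hat\Sigma^{(l)})$ is positive definite. Finally, Bernstein's inequality for products of Gaussian variables and a union bound give ${\rm pr}(\|\hat\Sigma-\Sigma^*\|_\infty>\eta)\leqslant2p^2\exp(-cn)$.

(b) A solution with the correct support is block diagonal. By Conditions 3 and 4, each of its blocks then solves (1) for the corresponding block of $\hat\Sigma$. We show that, with probability bounded below, a given copy of $\Sigma_1$ fails on its first block for all small $\lambda$ and on its pair for all other $\lambda$.

Consider the first block, with sample covariance matrix $\Sigma'$, and let $S$, $Z$, $\Gamma$ and $\nu>1$ refer to $\Theta_0$. Choose $(i,j)\in S^{\rm c}$ attaining $\nu$. Let $Y$ be the symmetric matrix that equals $(e_ie_j^{\rm T}+e_je_i^{\rm T})/2$ on $S^{\rm c}$ and satisfies $(\Gamma Y)_S=0$. Then $|\langle Y,Z\rangle|=\nu$, and after changing the sign of $Y$ if necessary, $\langle Y,Z\rangle=\nu$. The matrix $F=\Gamma Y$ is nonzero and vanishes on $S$.

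On any small sphere around $\Theta_0$, the function $L(\cdot,\Theta_0^{-1})$ exceeds its value at the centre by a positive amount. By continuity and convexity, all solutions $\hat\Theta$ therefore tend to $\Theta_0$ as $(\lambda,\Sigma')\to(0,\Theta_0^{-1})$. Suppose that a solution close to $\Theta_0$ has support $S$. Its subgradient satisfies $\hat Z_S=Z_S$ and $\|\hat Z\|_\infty\leqslant1$, so $\langle Y,\hat Z\rangle\geqslant\nu-1$.

The gradient of $L(\cdot,\Sigma')$ vanishes at $(\Sigma')^{-1}$. Hence $H\{(\Sigma')^{-1}-\hat\Theta\}=\lambda\hat Z$, where $H$ is the average of the Hessian over the segment joining these two matrices. As $(\lambda,\Sigma')\to(0,\Theta_0^{-1})$, the operator $H$ tends to $\Gamma$ on symmetric matrices. Since $\langle F,\hat\Theta\rangle=0$, there are $\lambda_0,\eta>0$ such that a solution with support $S$ forces
$$\langle F,(\Sigma')^{-1}\rangle=\lambda\langle H^{-1}\Gamma Y,\hat Z\rangle\geqslant\lambda(\nu-1)/2\geqslant0\tag{A6}$$
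whenever $0\leqslant\lambda\leqslant\lambda_0$ and $\|\Sigma'-\Theta_0^{-1}\|_\infty<\eta$. Neither $\lambda_0$ nor $\eta$ depends on $\delta$.

Next suppose that the sample covariance matrix of the pair is within $2\delta$ of $I$ in every entry. At the diagonal matrix of reciprocal sample variances, the gradient (2) has zero diagonal and off-diagonal entry $O(\delta)$. For small $\delta$ this entry is less than $\lambda_0$ in absolute value. By (A5), every solution with $\lambda>\lambda_0$ then misses the edge of the pair.

Let $\mathcal O$ be the set of positive-definite matrices of order $q+2$ whose entries differ from those of $\Sigma_1$ by less than $\min(\eta,\delta)$ and whose first block satisfies $\langle F,(\Sigma')^{-1}\rangle<0$. By (A6) and the preceding paragraph, no $\lambda\geqslant0$ gives the correct support if some $\hat\Sigma^{(l)}$ lies in $\mathcal O$.

The function $\Sigma'\mapsto\langle F,(\Sigma')^{-1}\rangle$ vanishes at $\Theta_0^{-1}$ and has nonzero derivative there. Thus $\mathcal O$ is open and nonempty, and ${\rm pr}(\hat\Sigma^{(l)}\in\mathcal O)\to1/2$ as $n\to\infty$ by the central limit theorem and the delta method. This probability is also positive for each $n\geqslant q+2$, because the Wishart density is positive. It is therefore at least some $\pi>0$ for all such $n$. The $m$ blocks are independent, so the probability in (b) is at most $(1-\pi)^m\leqslant\exp\{-\pi p/(q+2)\}$.

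Since there are finitely many losses, $\delta$ and $c$ can be chosen to serve for all of them. □

## References

Arenaza, B., Samengo, I. & Risau-Gusman, S. (2026). A partial correlation spike-and-slab estimator for sparse Gaussian graphical models. arXiv:2611.41577.

Bendat, J. & Sherman, S. (1955). Monotone and convex operator functions. *Trans. Am. Math. Soc.* **79**, 58–71.

Bhatia, R. (1997). *Matrix Analysis*. New York: Springer.

Heinävaara, O., Leppä-aho, J., Corander, J. & Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6**, 695–709.

Jia, J. & Yu, B. (2010). On model selection consistency of the elastic net when $p\gg n$. *Statist. Sinica* **20**, 595–611.

Lin, L., Drton, M. & Shojaie, A. (2016). Estimation of high-dimensional graphical models using regularized score matching. *Electron. J. Statist.* **10**, 806–54.

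Meinshausen, N. (2008). A note on the lasso for Gaussian graphical model selection. *Statist. Prob. Lett.* **78**, 880–4.

Ravikumar, P., Wainwright, M. J., Raskutti, G. & Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Statist.* **5**, 935–80.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Trans. Info. Theory* **55**, 2183–202.

Zhang, T. & Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* **101**, 103–20.

Zhao, P. & Yu, B. (2006). On model selection consistency of lasso. *J. Mach. Learn. Res.* **7**, 2541–63.

Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.
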